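# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE ROBBINS-MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an experiment performed at the level $x$ yields a response $Y(x)$ with mean $M(x)$ and variance $V(x)$, and that we seek the level $\theta$ at which $M$ takes a prescribed value $\alpha$. The method of Robbins and Monro [1] starts from a first guess $X_1$, observes a response $Y_n$ at the current level $X_n$, and moves to

$$X_{n+1}=X_n-a_n(Y_n-\alpha), \tag{1.1}$$

where the $a_n$ are positive constants. It is understood that the conditional distribution of $Y_n$, given $X_1,Y_1,\dots,Y_{n-1}$, is that of $Y(x)$ at $x=X_n$.

Chung [2] proved by the method of moments that $\sqrt n\,(X_n-\theta)$ has a normal limit when $a_n=c/n$ with $c$ large enough. Besides conditions on the responses, he required the graph of $M$ to lie between two lines of positive slope through $(\theta,\alpha)$. Hodges and Lehmann [3] removed the requirement that $M$ grow linearly, and so admitted bounded regression functions. Their theorem is our subject. There are two principal ways of proving it.

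(i) *Truncation.* The argument of [3] takes from Blum [4] the fact that $X_n\to\theta$ with probability one. It then changes the model away from $\theta$, restarts the process at a late time, and applies Chung's theorem to the new process.

(ii) *Linearization.* Sacks [5] and Fabian [6] dispense with the higher moments by comparing $X_n$ with a weighted sum of the errors of observation. Fabian's proof, of which Renlund [7] gives a detailed one-dimensional account, is the simplest known to us. It too needs convergence with probability one to be established beforehand. It then modifies the process, by means of Egorov's theorem, so that the expectation of the remainder can be estimated.

We shall linearize *first*, before anything is known about convergence. The remainder then satisfies one elementary inequality, which shows in turn that the process is bounded, that it converges, and that the remainder is negligible. No prior convergence theorem is needed, and the process is never truncated, stopped, or modified.

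The assumptions are stated in section 2, and are implied by those of [3]. Briefly, the ratio $[M(x)-\alpha]/(x-\theta)$ is bounded, is bounded away from zero on finite intervals, and tends to $\beta>0$ at $\theta$; the squared errors are uniformly integrable; $V$ is continuous at $\theta$; and $na_n\to c>1/(2\beta)$. The proof occupies sections 3 and 4. Apart from elementary facts about expectations and convergence in law, it uses only the continuity theorem for characteristic functions. Section 5 compares it with the earlier proofs and records what is borrowed from them.

## 2. The theorem

We make the following assumptions.

(I) $M(x)-\alpha=(x-\theta)\,b(x)$, where the Borel function $b$ is bounded, has a positive infimum on every finite interval, and is continuous at $\theta$. We write $\beta=b(\theta)=M'(\theta)$.

(II) The errors $\xi(x)=Y(x)-M(x)$ satisfy
$$\lim_{R\to\infty}\ \sup_x E\big[\xi(x)^2;\ |\xi(x)|>R\big]=0 .$$
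In particular, $V$ is bounded.

(III) $V$ is continuous at $\theta$. We write $\sigma^2=V(\theta)$.

(IV) $na_n\to c$, where $\gamma=\beta c>1/2$.

**Theorem.** *Under* (I)–(IV), *for any starting point, $X_n\to\theta$ with probability one, and $\sqrt n\,(X_n-\theta)$ converges in law to*

$$N\Big[0,\ \frac{\sigma^2c^2}{2\beta c-1}\Big]. \tag{2.1}$$

Let us check that this contains the theorem of Hodges and Lehmann. They assume that $M(x)-\alpha$ has the sign of $x-\theta$, that $M'(\theta)>0$, and that $|M(x)-\alpha|$ is bounded away from zero outside each neighborhood of $\theta$. Hence $b$ is continuous at $\theta$ and has a positive infimum on finite intervals. They assume also that $M$ is bounded on finite intervals and that $\limsup_{|x|\to\infty}M(x)/x<\infty$. Hence $b$ is bounded, and (I) holds.

Their bound on the fourth moments of $\xi(x)$ gives (II), since $E[\xi^2;|\xi|>R]\le R^{-2}E\xi^4$. Either form of their assumption on the variance gives (III). Finally, (IV) is the widest range of coefficients admitted in [3], namely the one described in section 4 of that paper.

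For the proof we take $\theta=\alpha=0$, and put $b_n=b(X_n)$ and $\xi_n=Y_n-M(X_n)$. Then (1.1) reads

$$X_{n+1}=(1-a_nb_n)X_n-a_n\xi_n. \tag{2.2}$$

Let $\mathcal F_n$ be generated by $X_1,Y_1,\dots,Y_{n-1}$. We have $E(\xi_n\mid\mathcal F_n)=0$ and $E(\xi_n^2\mid\mathcal F_n)=V(X_n)$, so the $\xi_n$ are uncorrelated and have bounded variances. We write $\|Z\|$ for $(EZ^2)^{1/2}$.

One fact about numerical sequences will be used repeatedly. For $q>0$ and finite $y$,

$$k^{1-q}y_k\to y\quad\text{implies}\quad n^{-q}\sum_{k<n}y_k\to y/q . \tag{2.3}$$

This holds because $\sum_{k<n}k^{q-1}\sim n^q/q\to\infty$.

## 3. Approximation by a weighted sum

Define

$$L_n=-n^{-\gamma}\sum_{k<n}w_k\xi_k,\qquad w_k=(k+1)^\gamma a_k\sim c\,k^{\gamma-1}. \tag{3.1}$$

In this section we show that $X_n\to0$ with probability one, and that $\sqrt n\,(X_n-L_n)\to0$ in probability.

The weights are chosen so that

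$$L_{n+1}=(1-\lambda_n)L_n-a_n\xi_n,\qquad \lambda_n=1-\Big(\frac n{n+1}\Big)^{\gamma}\sim\frac\gamma n. \tag{3.2}$$

By (2.3),

$$n^{1-2\gamma}\sum_{k<n}w_k^2\to\frac{c^2}{2\gamma-1}. \tag{3.3}$$

Since the errors are uncorrelated, it follows that $\|L_n\|=O(n^{-1/2})$. Then (3.2) gives $\|L_{n+1}-L_n\|=O(n^{-1})$, and by the Schwarz inequality

$$E\,|L_{n+1}^2-L_n^2|\le\|L_{n+1}-L_n\|\,\|L_{n+1}+L_n\|=O(n^{-3/2}).$$

The right side is summable, so $L_n^2$ converges with probability one. As $EL_n^2\to0$, the limit is zero. Thus $L_n\to0$ with probability one.

Now let $D_n=X_n-L_n$. Subtracting (3.2) from (2.2) cancels the errors and leaves
$$D_{n+1}=(1-a_nb_n)D_n+(\lambda_n-a_nb_n)L_n .$$
Since $b$ is bounded, $a_nb_n\le1$ for all large $n$, and then

$$|D_{n+1}|\le(1-a_nb_n)|D_n|+e_n,\qquad e_n=|\lambda_n-a_nb_n|\,|L_n|. \tag{3.4}$$

The quantities $n|\lambda_n-a_nb_n|$ are bounded by a constant, so $Ee_n=O(n^{-3/2})$. With probability one, therefore,
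$$L_n\to0,\qquad ne_n\to0,\qquad \sum e_n<\infty .$$
We confine attention to sample sequences with these three properties.

Suppose that, along such a sequence, $0<\rho<\liminf na_nb_n$. For large $n$ we then have $1-a_nb_n\le1-\rho/n\le(1+1/n)^{-\rho}$, the last step by convexity. Multiplying (3.4) by $(n+1)^\rho$ gives
$$(n+1)^\rho|D_{n+1}|\le n^\rho|D_n|+(n+1)^\rho e_n .$$
On summing we obtain, for all $n$,

$$n^\rho|D_n|\le C+R_n,\qquad R_n=\sum_{k<n}(k+1)^\rho e_k, \tag{3.5}$$

where $C=\sup_n(n^\rho|D_n|-R_n)$ is finite, though it depends on the sample sequence.

We now use (3.4) three times. Each use improves our knowledge of $b_n$ enough to permit the next.

(a) *The process is bounded.* Since $b_n>0$, we have $|D_{n+1}|\le|D_n|+e_n$ for large $n$. As $\sum e_n<\infty$, the sequence $D_n$ is bounded, and so is $X_n=D_n+L_n$.

(b) *The process converges.* By (a) and (I), $\inf b_n>0$. Hence (3.5) holds for some $\rho>0$, which may depend on the sample sequence. Since $ke_k\to0$, (2.3) gives $R_n=o(n^\rho)$. Thus $D_n\to0$, and so $X_n\to0$.

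(c) *The remainder is negligible.* By (b) and (I), $na_nb_n\to\gamma$ with probability one. We may therefore use in (3.5) one nonrandom $\rho$ with $1/2<\rho<\gamma$. Moreover $n(\lambda_n-a_nb_n)\to0$ boundedly, hence in mean square, so that

$$Ee_n\le\|\lambda_n-a_nb_n\|\,\|L_n\|=o(n^{-3/2}).$$

By (2.3) with $q=\rho-1/2$, we have $ER_n=o(n^{\rho-1/2})$. Now (3.5) says that

$$\sqrt n\,|D_n|\le n^{1/2-\rho}\,C+n^{1/2-\rho}R_n .$$

The first term on the right tends to zero with probability one, and the second tends to zero in mean. Hence $\sqrt n\,D_n\to0$ in probability.

## 4. The limit law

It remains to show that $\sqrt n\,L_n$ has the limit law (2.1). This is done by the classical calculation with characteristic functions, which we give in full.

We use the Taylor bounds $|e^{iy}-1-iy+y^2/2|\le y^2\min(1,|y|)$ for real $y$, and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. They show that, for real $u$,

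$$\big|E(e^{iu\xi_k}\mid\mathcal F_k)-e^{-\sigma^2u^2/2}\big|\le u^2\big[\,|V(X_k)-\sigma^2|+g(|u|)\,\big], \tag{4.1}$$

where
$$g(h)=\sup_xE\big[\xi(x)^2\min(1,h|\xi(x)|)\big]+\sigma^4h^2/8 .$$
The function $g$ is nondecreasing. For every $R$, the supremum is at most $hR\sup V+\sup_xE[\xi(x)^2;|\xi(x)|>R]$, so (II) gives $g(h)\to0$ as $h\to0$. Also, by (b), (III), and bounded convergence,
$$\delta_k=E|V(X_k)-\sigma^2|\to0 .$$

Fix $t$. For given $n$ put $u_k=-t\,n^{1/2-\gamma}w_k$, so that $t\sqrt n\,L_n=\sum_{k<n}u_k\xi_k$. From (3.3), (2.3), and (3.1) respectively, as $n\to\infty$,

$$\sum_{k<n}u_k^2\to\frac{t^2c^2}{2\gamma-1},\qquad \sum_{k<n}u_k^2\delta_k\to0,\qquad \max_{k<n}|u_k|=O(n^{1/2-\gamma}+n^{-1/2})\to0. \tag{4.2}$$

Let $f_k=E\exp(i\sum_{j\le k}u_j\xi_j)$, with $f_0=1$. Conditioning on $\mathcal F_k$ and applying (4.1), we find
$$\big|f_k-e^{-\sigma^2u_k^2/2}f_{k-1}\big|\le u_k^2\,[\delta_k+g(|u_k|)].$$
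The factors $e^{-\sigma^2u_k^2/2}$ do not exceed one, so these errors at worst add, and

$$\Big|Ee^{it\sqrt nL_n}-\exp\Big(-\frac{\sigma^2}2\sum_{k<n}u_k^2\Big)\Big|\le\sum_{k<n}u_k^2\,[\delta_k+g(|u_k|)]. \tag{4.3}$$

By (4.2) the right side tends to zero, and the exponential on the left tends to $\exp[-\sigma^2c^2t^2/(4\gamma-2)]$. This is the characteristic function of (2.1). By the continuity theorem, $\sqrt n\,L_n$ has that limit law, and by (c) so does $\sqrt n\,X_n$. The theorem is proved. ∎

## 5. Relation to earlier proofs

No novelty is claimed for the limit theorem, or for several of the devices used above.

The closest earlier argument is Fabian's [6]. It contains the comparison with a linear process driven by the same errors, and the idea of writing the remainder so that its forcing term involves only the linear process; see also equation (2.16) of [7]. Representations by weighted sums occur in [5], and in almost sure form in Kersting [8] and Ruppert [9]. Zhang [10], assuming convergence with probability one, estimates the random contraction factors along each sample sequence, much as in (3.5). Subtracting averaged errors is also a known way of proving convergence, used for instance by Tsitsiklis [11]. The passage from (3.4) to (3.5) is a form of Chung's lemma [2]. The convergence of $L_n$ is a strong law for uncorrelated variables of a classical kind, and section 4 is the usual proof of the central limit theorem for martingale differences, which goes back to Lévy.

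The simplification lies in making one comparison do all the work. It removes three parts of the proof obtained by combining Blum's theorem with Fabian's argument, as set out in [7].

(i) *The separate convergence theorem.* Blum's theorem, and the martingale convergence on which it rests, are replaced by steps (a) and (b). These reuse the inequality that is needed for (c) in any case. This is possible because $\|L_n\|=O(n^{-1/2})$ is available before anything is known about $X_n$.

(ii) *The modified process.* Neither Egorov's theorem nor a truncation is required, because we never take an expectation of $X_n$ or $D_n$. The early history of the process, however unfavorable, is absorbed in the constant $C$ of (3.5), which need only be finite.

(iii) *The auxiliary recursion for characteristic functions.* In [7] the characteristic function is compared, uniformly on intervals, with a recursively defined sequence, whose limit is then identified by solving the Gaussian case. With the explicit weights (3.1), a single value of $t$ suffices, and the variance is read off from (3.3).

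The theorems of [6] and [10] cover multidimensional processes, which we have not considered. For the theorem of [3], the argument above is complete as it stands. Its nonlinear part, section 3, uses only (I), (IV), and the fact that the errors are uncorrelated with bounded variances.
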